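# The Exact State Dependence of Upper Occupancy Bounds in Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far upper occupancy bounds can be improved in adversarial linear mixture MDPs with bandit feedback and unknown transition. Li, Zhao and Zhou (2024a) proved a regret bound of $\tilde O(d\sqrt{HS^3K}+\sqrt{HSAK})$ for feature dimension $d$, horizon $H$, $S$ states, $A$ actions and $K$ episodes. The first term comes from their bound on the occupancy measure difference, and they asked whether its dependence on $S$ can be removed. We prove two lower bounds, for state spaces up to exponential size in $H$. First, their algorithm really suffers regret $\Omega(d\sqrt{HS^3K})$, even with two actions and a fixed loss function. Second, no confidence set removes the dependence on $S$: the worst-case occupancy measure difference is always

$$\Omega\Big(\min\Big\{SK,\ d^2HS+dH^{3/2}\sqrt{K\log(S/H)}\Big\}\Big).$$

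A reweighted least squares estimator attains this rate up to logarithmic factors that do not involve $S$.

## 1 INTRODUCTION

In an adversarial Markov decision process (MDP), a learner faces a fixed transition kernel and losses that may change between episodes. Under bandit feedback, the natural loss estimator divides each observed loss by the probability of observing it. This probability is unknown when the transition is unknown. Jin et al. (2020) replaced it by an *upper occupancy bound*, its largest value over a confidence set of kernels. The cost of this replacement is measured by the *occupancy measure difference*, the total uncertainty about the visiting probabilities of the policies played.

In a linear mixture MDP (Ayoub et al., 2020), each layer of the transition has only $d$ unknown parameters. One might expect the occupancy measure difference to be independent of the number of states, but the known bounds are not. Zhao et al. (2023) obtained $\tilde O(dS^2\sqrt K)$. Li et al. (2024a) improved this to $\tilde O(d\sqrt{HS^3K})$ with the algorithm VLSUOB-REPS, and their Remark 5 asks whether $S$ can be eliminated.

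We determine how much of this dependence is due to the analysis, how much to the confidence sets, and how much is unavoidable.

1. **The analysis is tight.** The regret of VLSUOB-REPS matches its upper bound in $d$, $H$, $S$ and $K$ simultaneously (Theorem 1).
2. **The answer to the question is no.** Every valid confidence procedure pays a term linear in $S$. It also pays a factor $\sqrt{\log(S/H)}$ in the coefficient of $\sqrt K$ (Theorem 2).
3. **Nothing more is necessary.** Reweighted least squares matches this lower bound (Theorem 3).

The polynomial dependence on $S$ has the same cause in both lower bounds. The learner cannot rule out a small probability of entering a region that it has hardly seen, and that region could lead to any later state. Each state's upper occupancy bound is maximized separately, so the same small probability is counted once per state.

**Table 1.** Comparison of bounds. The last two rows are capped at $SK$, and the theorems give the parameter ranges.

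| Quantity | Reference | Bound |
|---|---|---|
| Regret of VLSUOB-REPS | Li et al. (2024a) | $\tilde O(d\sqrt{HS^3K}+\sqrt{HSAK})$ |
| | Theorem 1 | $\Omega(d\sqrt{HS^3K})$ |
| Occupancy measure difference | Zhao et al. (2023) | $\tilde O(dS^2\sqrt K)$ |
| | Li et al. (2024a) | $\tilde O(d\sqrt{HS^3K})$ |
| | Theorem 3 | $\tilde O(d^2HS+dH^{3/2}\sqrt{K\log(S/H)})$ |
| | Theorem 2, any confidence sets | $\Omega(d^2HS+dH^{3/2}\sqrt{K\log(S/H)})$ |

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 presents the lower bounds, Section 5 the upper bound, and Section 6 concludes. Complete proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$. The constant $c>0$ and the constants in $O$ and $\Omega$ are absolute, and $\tilde O$ omits logarithmic factors.

## 2 RELATED WORK

**Adversarial tabular MDPs.** With known transition, the minimax regret is $\tilde\Theta(\sqrt{HSAK})$ (Zimin and Neu, 2013). With unknown transition, Jin et al. (2020) obtained $\tilde O(HS\sqrt{AK})$. Kulkarni et al. (2026) reached the optimal dependence on $S$. Li and Tsuchiya (2026b) and Zhang (2026) then obtained $\tilde O(H\sqrt{SAK})$ plus additive polynomial terms. Kulkarni et al. and Li and Tsuchiya use resampling in place of upper occupancy bounds. Our results give limits on what the older method can achieve.

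**Adversarial linear mixture MDPs.** Under full information, the occupancy measure difference can be bypassed, and the regret is $\tilde O(dH^{3/2}\sqrt K)$ (He et al., 2022; Li et al., 2024b). Under bandit feedback, the bound of Li et al. (2024a) is, to our knowledge, still the best that exploits the linear structure. Li and Tsuchiya (2026a) recently matched it by policy optimization. We know of no earlier lower bound showing that the transition term must grow with $S$.

**Limits of confidence sets.** Adaptive data collection can widen regression confidence intervals by a factor $\sqrt d$ (Lattimore, 2023; Khamaru et al., 2021). Lower bounds in adaptive data analysis use an analyst who knows the true distribution (Hardt and Ullman, 2014), as does our Theorem 2. Zhang et al. (2026) prove algorithm-specific, gap-dependent lower bounds for ellipsoidal optimism in linear MDPs. These works do not address the dependence on the number of states, which is our subject.

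## 3 PROBLEM SETUP

**Episodic adversarial MDPs.** The $S$ states form layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, of which the first and last are singletons. Let $S_h=|\mathcal S_h|$. From a pair $x=(s,a)$ in layer $h$, the process moves to $y\in\mathcal S_{h+1}$ with probability $P(y|x)$.

The occupancy measure $q^{P,\pi}$ gives the probability that policy $\pi$ visits each state or pair in the first $H$ layers. In episode $k$, the learner plays $\pi_k$, visits pairs $x_{k,h}=(s_{k,h},a_{k,h})$, and sees the losses $\ell_k(x_{k,h})\in[0,1]$. With $q_k=q^{P,\pi_k}$, the regret is

$$\mathrm{Reg}(K)=\max_\pi\sum_{k=1}^K\langle q_k-q^{P,\pi},\ell_k\rangle.$$

**Linear mixture MDPs.** For $x$ in layer $h$, we have $P(y|x)=\langle\phi(y|x),\theta_h^*\rangle$. The features $\phi(y|x)\in\mathbb R^d$ are known, $\|\phi(y|x)\|_2\le1$ and $\|\theta_h^*\|_2\le B$. We assume $d\ge2$.

**Occupancy measure difference.** A *learner* is any randomized rule that chooses policies from past observations. A *confidence procedure* receives the first $k-1$ policies and trajectories, together with $\pi_k$, and outputs a nonempty set $\mathcal P_k$ of kernels. It may be randomized. It is *valid* if, for every $\theta^*$ and every learner,

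$$\Pr[P\in\mathcal P_k\text{ for all }k\le K]\ge1-\zeta.$$

Define the upper occupancy bound and the width by

$$u_k(s)=\sup_{\hat P\in\mathcal P_k}q^{\hat P,\pi_k}(s),\qquad w_k(s)=\sup_{\hat P\in\mathcal P_k}\big|q^{\hat P,\pi_k}(s)-q_k(s)\big|,$$

and let $u_k(s,a)=u_k(s)\pi_k(a|s)$. The occupancy measure difference and its clipped version are

$$W_K=\sum_{k,s}w_k(s),\qquad \overline W_K=\sum_{k,s}\min\{w_k(s),q_k(s)\}.$$

Lemma 3 of Li et al. (2024a) bounds $W_K$, and its proof does not use how the policies are chosen. The clipped version discounts errors at rarely visited states. Trivially, $W_K\le SK$ and $\overline W_K\le\min\{HK,W_K\}$.

**The algorithm.** UOB-REPS (Jin et al., 2020) starts with $\hat q_1$ uniform on each layer and $\mathcal P_1$ equal to the set of all kernels. It plays $\pi_k(a|s)\propto\hat q_k(s,a)$ and updates

$$\hat\ell_k(x)=\frac{\ell_k(x)\mathbb I\{x\text{ is visited}\}}{u_k(x)+\gamma},\qquad \hat q_{k+1}\in\arg\min_{q\in\Delta(\mathcal P_{k+1})}\ \eta\langle q,\hat\ell_k\rangle+D(q\|\hat q_k).$$

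Here $D$ is the unnormalized KL divergence, and $\Delta(\mathcal P)$ is the set of occupancy measures of kernels in $\mathcal P$. The indexing follows Li et al. (2024a, Appendix D). The parameters are

$$\eta=\gamma=\frac{R}{SAK},\qquad R=\sqrt{HSAK\log(HSA/\zeta)}.$$

For $k\ge2$, VLSUOB-REPS uses the ellipsoids $\mathcal C_{k,h}=\{\theta:\|\theta-\theta_{k,h}\|_{\Lambda_{k,h}}\le\beta_k\}$, where

$$\Lambda_{k,h}=\lambda_kI+\sum_{i<k}\sum_y\phi(y|x_{i,h})\phi(y|x_{i,h})^\top,\qquad \theta_{k,h}=\Lambda_{k,h}^{-1}\sum_{i<k}\phi(s_{i,h+1}|x_{i,h}).$$

We use only two properties of its tuning: $\lambda_k\ge d$ and $\beta_k\ge(B+\frac14)\sqrt{\lambda_k}$.

The set $\mathcal P_k$ consists of the kernels whose rows in layer $h$ have the form $\langle\phi(\cdot|x),\theta\rangle$ with $\theta\in\mathcal C_{k,h}$. This definition has two readings. In the *row-wise* reading, $\theta$ may depend on $x$. In the *shared* reading, one $\theta$ serves the whole layer. The row-wise reading is our default, because Li et al. rely on convexity of $\Delta(\mathcal P_k)$ and on dynamic programming for $u_k$. Theorem 1 treats both.

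## 4 LOWER BOUNDS

Throughout this section we assume

$$128H\le S\le 2^{H/8}H. \tag{1}$$

### 4.1 Least Squares Confidence Sets

**Theorem 1.** *Assume (1), $d\le S/H$, $A\ge2$ and $B\ge1$. For every $K$, there are a linear mixture MDP and a loss function, the same in all episodes, on which VLSUOB-REPS satisfies*

$$\mathbb E[\mathrm{Reg}(K)]\ge c\min\big\{HK,\ d\sqrt{HS^3K}\big\}-5R.$$

*Under the shared reading, the same holds with $\sqrt{dHS^3K}$ in place of $d\sqrt{HS^3K}$.*

**Remark 1.** Suppose $K\ge d^2S^3/H$, as is needed for the upper bound of Li et al. to be nontrivial. The regret is then $\Omega(d\sqrt{HS^3K})$ whenever $A\log(HSA/\zeta)$ is at most a small constant times $d^2S^2$. For larger $A$, their bound is $\tilde O(\sqrt{HSAK})$, the rate for known transition. With two actions and large $K$, the algorithm is worse than the optimal tabular algorithms, which ignore the features, by a factor $dS/\sqrt H$ up to logarithms.

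**Proof Sketch.** The learner chooses between a safe path and a slightly worse route that ends in one of $n\asymp S/H$ tracks. The features allow the worse route to leak into a hidden region, although it never does. Since the leak is spread over $n$ states, unweighted least squares cannot exclude a total leak of $\rho\asymp d\sqrt{HS/K}$.

The hidden region could lead to any track. Each track's upper occupancy bound is therefore inflated by a factor of about $1+n\rho$, and the worse route looks cheaper by that factor. The regret guarantee of mirror descent forces the learner to take it, at a cost of order $HKn\rho$.

### 4.2 Arbitrary Confidence Sets

Define

$$F=d^2HS+dH^{3/2}\sqrt{K\log(S/H)}.$$

**Theorem 2.** *Assume (1), $B\ge\sqrt2$ and $\zeta\le1/8$. For every $K$ and every valid confidence procedure, there are a linear mixture MDP with $2^{d-1}$ actions and a learner that plays i.i.d. random policies such that, with probability at least $1/7$,*

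$$W_K\ge c\min\{SK,F\}\qquad\text{and}\qquad\overline W_K\ge c\min\{HK,F\}.$$

**Remark 2.** This answers the question of Li et al. (2024a, Remark 5), already for $d=A=2$. At $K=d^2H$, the lower bound is $\Omega(dS\sqrt{HK})$, and Theorem 3 gives $\tilde O(dS\sqrt{HK})$ for all $K$. Among bounds proportional to $\sqrt K$, their lemma can thus be improved by a factor $\sqrt S$ and no more. Taking $S$ as large as (1) allows shows that any bound free of $S$ must be exponential in $H$.

**Remark 3.** The bound on $\overline W_K$ shows that the term $d^2HS$ does not come only from a few early episodes or from unvisited states. In the construction, $u_k\ge2q_k$ on a constant fraction of the visited mass for $\Omega(\min\{K,d^2S\})$ episodes.

**Proof Sketch.** Each layer hides a sign vector, and actions aligned with it steer the process. While the data say little about these vectors, a policy that steers toward a random target state can be made to look exactly like a uniformly random policy. A valid procedure must cover the steering policy, so it must also inflate $u_k$ at most states under the random policy.

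Steering through a rarely entered tree gives the first term of $F$. Slightly biasing $\log(S/H)$ independent bits gives the second.

## 5 A MATCHING UPPER BOUND

### 5.1 Transition Estimator

We first change coordinates in each layer, using a barycentric spanner (Awerbuch and Kleinberg, 2008). The kernels of the form $\langle\phi,\theta\rangle$ form a compact set whose span has dimension at most $d$. Choose from this set a basis of the span with maximal absolute determinant. By Cramer's rule, every such kernel has coefficients in $[-1,1]$. Taking the basis kernels as features, padded with zeros, we may replace the norm conditions of Section 3 by

$$\|\theta_h^*\|_\infty\le1,\qquad\sum_y\|\phi(y|x)\|_1\le d. \tag{2}$$

Like Li et al., we regress on the indicators of all next states. We weight each by the inverse of an upper bound on its probability. This adapts the variance- and uncertainty-aware weights of Zhou et al. (2021) and Zhou and Gu (2022).

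Let $\iota=d\log(1+dK)+\log(2H/\zeta)$ and $\beta=4\sqrt\iota$, and note that $\iota\ge d$. Fix a layer and drop its index. Write $(x_k,y_k)$ for its transition in episode $k$, and $\phi_k(y)=\phi(y|x_k)$. Starting from $\Lambda_1=I$, define

$$\theta_k=\Lambda_k^{-1}\sum_{i<k}\frac{\phi_i(y_i)}{\bar P_i(y_i)},\qquad b_k(y|x)=\beta\|\phi(y|x)\|_{\Lambda_k^{-1}},$$

$$\bar P_k(y)=\max\{\langle\phi_k(y),\theta_k\rangle,0\}+b_k(y|x_k),$$

$$G_k=\sum_y\frac{\phi_k(y)\phi_k(y)^\top}{\bar P_k(y)},\qquad\Lambda_{k+1}=\Lambda_k+G_k.$$

Terms with $\phi_k(y)=0$ are omitted. Let $\mathcal P_k$ contain the kernels that satisfy, in every layer,

$$\big|\hat P(y|x)-\langle\phi(y|x),\theta_k\rangle\big|\le b_k(y|x),\qquad\hat P(y|x)\le\|\phi(y|x)\|_1. \tag{3}$$

If no kernel satisfies (3), let $\mathcal P_k$ contain all kernels.

**Lemma 1.** *In each layer, $\log\det\Lambda_{K+1}\le2d\log(1+dK)$. For every learner, with probability at least $1-\zeta$, we have $\|\theta_k-\theta^*\|_{\Lambda_k}\le\beta$ for all $k\le K$ and all layers. In particular, the procedure (3) is valid.*

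### 5.2 Occupancy Measure Difference

**Theorem 3.** *For every linear mixture MDP and every learner, with probability at least $1-2\zeta$, the sets (3) satisfy*

$$W_K=O\Big(\iota^2HS+\iota H^{3/2}\sqrt{K\log(S/H)}\Big)=O\big(F\log^2(dHK/\zeta)\big).$$

Together with the trivial bounds, this matches both parts of Theorem 2 up to a factor independent of $S$, $A$ and $B$.

**Remark 4.** Consider confidence sets that contain $P$ and constrain each row to a closed convex set. For these, the standard analysis of UOB-REPS gives $\mathrm{Reg}(K)\le2W_K+O(R)$ outside an event of probability $O(\zeta)$ (Jin et al., 2020; Li et al., 2024a, Section 5.3 and Appendix D). Using (3) for $k\ge2$ therefore gives regret

$$\tilde O\big(dH^{3/2}\sqrt K+\sqrt{HSAK}+d^2HS\big).$$

So the regret in Theorem 1 can be avoided by changing only the confidence sets.

The main step toward Theorem 3 is a deterministic perturbation bound.

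**Lemma 2.** *Fix $P$, $\pi$ and numbers $\epsilon(y|x)\ge0$. With $0/0=0$, set*

$$\chi(x)=\sum_y\frac{\epsilon(y|x)^2}{P(y|x)+\epsilon(y|x)},\qquad X=\sum_xq^{P,\pi}(x)\chi(x).$$

*For every layer $h$ and all kernels $\{P^s\}_{s\in\mathcal S_h}$ with $|P^s-P|\le\epsilon$ entrywise,*

$$\sum_{s\in\mathcal S_h}\big|q^{P^s,\pi}(s)-q^{P,\pi}(s)\big|\le\sqrt{3X\log S_h}+15S_hX.$$

**Proof Sketch.** As in Jin et al. (2020, Lemma 4), we separate a first-order term from a remainder. A transition contributes to the first-order term only to the extent that it carries information about the state in layer $h$. All transitions together carry at most $\log S_h$ nats. The remainder is $O(X)$ for each target state.

## 6 CONCLUSION

The $S^{3/2}$ dependence in the bound of Li et al. (2024a) is the true behavior of their algorithm. Better confidence sets reduce it to an additive term linear in $S$ and a factor $\sqrt{\log(S/H)}$ in the leading term, and neither can be removed.

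Theorem 2 concerns confidence procedures valid for every learner. It is not a regret lower bound for all algorithms, and its dependence on $d$ uses exponentially many actions. We have not determined the optimal dependence on $d$ when $A$ is small, or under the shared reading of Theorem 1.

## A Proof of Theorem 1

In Appendices A and B, set

$$L=\Big\lfloor\log_2\frac S{4H}\Big\rfloor,\qquad n=2^L,\qquad T=\lfloor H/8\rfloor,\qquad H'=\lceil H/2\rceil.$$

Condition (1) gives $n\ge32$, $S/(8H)<n\le S/(4H)$, $L\le T$ and $T+L+3\le H-H'$. Each construction has at most $3n$ states per layer. We reach exactly $S$ states by adding states whose incoming features are zero.

### A.1 The Instance

Let $e_0,\dots,e_{d-1}$ be the standard basis, and let $\theta_h^*=e_0$ for all $h$. Call a row *pinned* if $\phi(y|x)=P(y|x)e_0$. Because probabilities sum to one, every kernel in $\mathcal P_k$, $k\ge2$, agrees with $P$ on pinned rows. All rows below are pinned unless their features are given.

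Set $m=\min\{d-1,n\}\ge d/8$ under the row-wise reading, and $m=1$ under the shared reading. Choose labels $j:[n]\to[m]$ so that each is used at most $2n/m$ times.

- **Start.** Action 1 leads to a *safe path* with one state per layer. Every other action leads to a uniformly random one of $n$ *tracks*. Each track has one state in each of the layers $2,\dots,H$.
- **Leaky layers $2,\dots,T+1$.** From track $i$, under any action, the feature is $(e_0-e_{j(i)})/n$ toward each of the $n$ tracks. It is $e_{j(i)}/n$ toward each of $n$ *hidden states* in the next layer.
- **Hidden tree.** Hidden states move to hidden states until layer $T+2$, and then to the root of a binary tree of depth $L$. The leaves are the track states in layer $T+L+3$. The features from an internal node to its two children are $\frac12e_0\pm\frac23e_1$.
- **Tracks.** From layer $T+2$ on, each track continues to itself.

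All features have norm at most one. Under $P$, the hidden states and the internal nodes of the tree are never visited. Define

$$\delta=\min\Big\{\frac1{nT},\ \frac1{16}\sqrt{\frac{nmd}K}\Big\},\qquad g=\frac{nT\delta}{32}.$$

In the last $H'$ of the layers $1,\dots,H$, the loss $\ell$ equals $1$ on the tracks and $1-g$ on the safe path. It is zero elsewhere. If $\xi_k=1-\pi_k(1|s_1)$, then

$$\mathrm{Reg}(K)=gH'\sum_k\xi_k. \tag{4}$$

### A.2 Main Proof

**Step 1: the ellipsoids.** Let $k\ge2$. At every visited pair, $\phi(y|x)$ is constant on the support of $P(\cdot|x)$. The observed feature therefore equals $\sum_y\phi(y|x)\phi(y|x)^\top e_0$. Hence, deterministically,

$$\theta_{k,h}=e_0-\lambda_k\Lambda_{k,h}^{-1}e_0,\qquad\|\theta_{k,h}-e_0\|_{\Lambda_{k,h}}\le\sqrt{\lambda_k}.$$

Since $\beta_k\ge\frac54\sqrt{\lambda_k}$, we have $P\in\mathcal P_k$.

In a tree layer, all features at visited pairs are multiples of $e_0$. Thus $\Lambda_{k,h}$ is diagonal and

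$$\big\|e_0\pm\tfrac34e_1-\theta_{k,h}\big\|^2_{\Lambda_{k,h}}\le\lambda_k+\tfrac9{16}\lambda_k\le\beta_k^2.$$

These two parameters select the two children with certainty. So kernels in $\mathcal P_k$ can route the tree to any chosen leaf.

In a leaky layer, let $N_j$ count the earlier visits to tracks with label $j$. Then $\|e_j\|^2_{\Lambda_{k,h}}=\lambda_k+2N_j/n$. If $N_j\le4K/m$, then

$$\|\delta e_j\|^2_{\Lambda_{k,h}}\le\frac{\lambda_k}{32}+\frac d{32}\le\frac{\lambda_k}{16},$$

so $e_0+\delta e_j\in\mathcal C_{k,h}$. Fewer than $m/4$ labels have $N_j>4K/m$. Hence at least half of the tracks can leak with probability $\delta$. When $m=1$, a single parameter does this for all tracks.

**Step 2: the bias.** Let $\rho_k$ be the largest probability, over $\mathcal P_k$, that $\pi_k$ enters a hidden state given that it avoids the safe path. Until a leak occurs, the current track is uniform. Therefore

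$$\rho_k\ge1-(1-\delta/2)^T\ge T\delta/4.$$

The tree layers are constrained separately from the leaky layers. So every track state $s$ in the last $H'$ layers has

$$q_k(s)=\frac{\xi_k}n,\qquad u_k(s)=\xi_k\Big(\frac{1-\rho_k}n+\rho_k\Big).$$

Thus $q_k(s)=f_ku_k(s)$, where

$$f_k=\frac1{1+(n-1)\rho_k}\le\frac1{1+4g}\le1-2g.$$

On the safe path, $u_k=q_k$.

Let $\tilde\ell_k$ be $\ell$ with the track losses multiplied by $f_k$, and let $\mathbb E_k$ condition on the first $k-1$ episodes. Then $\mathbb E_k\hat\ell_k=\tilde\ell_ku_k/(u_k+\gamma)$ entrywise. We have $\hat q_k\le u_k$, and $\hat q_k$ puts total mass $\xi_k$ on the tracks in each of the last $H'$ layers.

Let $q^\circ$ be the true occupancy measure of a fixed policy that avoids the safe path. For $k\ge2$,

$$\begin{aligned}\mathbb E_k\langle\hat q_k-q^\circ,\hat\ell_k\rangle&\ge\langle\hat q_k-q^\circ,\tilde\ell_k\rangle-\gamma SA\\&=H'(1-\xi_k)(1-g-f_k)-\gamma SA\\&\ge gH'(1-\xi_k)-\gamma SA.\end{aligned}\tag{5}$$

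For $k=1$, the left side is at least $-H$.

**Step 3: mirror descent follows the bias.** We claim that $tq+(1-t)q^\circ\in\Delta(\mathcal P_k)$ for all $k\ge2$, $q\in\Delta(\mathcal P_k)$ and $t\in(0,1)$. Under the row-wise reading, this follows from convexity.

Under the shared reading, let $(\theta_h)$ be the parameters of $q$. In a leaky layer, both $q$ and $q^\circ$ are uniform over the tracks, with total masses $c_h$ and $1$. The mixture satisfies the flow equations for the parameter

$$\frac{tc_h\theta_h+(1-t)e_0}{tc_h+1-t}\in\mathcal C_{k,h}.$$

In every other layer, $q^\circ$ uses only pinned rows, so $\theta_h$ still works. This proves the claim.

We can therefore apply Lemma 4. Since $\hat q_k,q_k\le u_k$, we have $\mathbb E_k\langle\hat q_k,\hat\ell_k^2\rangle\le SA$. Together with (5), this gives

$$gH'\,\mathbb E\sum_{k\ge2}(1-\xi_k)\le H+\frac{H\log(SA)}\eta+(\eta+\gamma)SAK\le H+3R.$$

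By (4) and $H\le R$, we get $\mathbb E[\mathrm{Reg}(K)]\ge gH'K-5R$. Finally, $n\asymp S/H$ and $T\asymp H$ give

$$gH'K=\Omega\big(\min\{HK,\sqrt{mdHS^3K}\}\big).$$

Substituting the two values of $m$ proves both statements. ∎

## B Proof of Theorem 2

### B.1 Steering Policies That Look Random

Let $m=d-1$. As in the hard instances of Zhou et al. (2021), the actions are $\{\pm1\}^m$, and layer $t$ hides a vector $\omega_t\in\{\pm1\}^m$. All losses are zero.

Each state is passive or active. A *passive* state has a pinned transition that does not depend on the action. An *active* state in layer $t$ has two successors, called pass and fail, with

$$\Pr[\text{fail}\mid a]=p_t\big(1-\varepsilon\langle a,\omega_t\rangle/m\big),\qquad 0<p_t\le\tfrac12,\quad0<\varepsilon\le1.$$

This is a linear mixture MDP with $B=\sqrt2$. Indeed, take

$$\theta_t^*=\Big(1,\frac{\varepsilon\omega_t}{\sqrt m}\Big),\qquad\phi(\text{fail})=\Big(p_t,-\frac{p_ta}{\sqrt m}\Big),\qquad\phi(\text{pass})=\Big(1-p_t,\frac{p_ta}{\sqrt m}\Big).$$

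In each episode, the *random learner* draws independent uniform actions $\mathbf a=(a_t)$ and plays $a_t$ throughout layer $t$. Averaged over $a_t$, the fail probability is $p_t$. So the probability $\mu_t$ of visiting an active state in layer $t$ does not depend on $\omega$.

**Lemma 3.** *Draw $\omega$ uniformly, and let $\mathcal H$ consist of the first $k-1$ policies and trajectories of the random learner. There is a random $\sigma=(\sigma_t)$, uniform and independent of $\mathcal H$, such that the nonnegative variables $\delta_t=1-\langle\sigma_t,\omega_t\rangle/m$ satisfy*

$$\mathbb E\delta_t\le\frac{2\varepsilon}m\sqrt{(k-1)\mu_tp_t}.$$

*Proof.* Let $\mathbb Q$ be the law of $\mathcal H$ when $\varepsilon=0$. Given $\omega$, the density of $\mathcal H$ with respect to $\mathbb Q$ factors over layers as $\prod_t\mathcal L_t(\omega_t)$. Let $\bar{\mathcal L}_t$ be the average of $\mathcal L_t$ under the uniform distribution $U$. Given $\mathcal H$, the vectors $\omega_t$ are independent, with laws $\nu_t=(\mathcal L_t/\bar{\mathcal L}_t)U$.

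The product $\prod_{t'\ne t}\bar{\mathcal L}_{t'}$ is the density of $\mathcal H$ when $\varepsilon$ is set to zero in layer $t$ alone. Hence

$$\mathbb E[1/\bar{\mathcal L}_t]\le\mathbb E_{\mathbb Q}\prod_{t'\ne t}\bar{\mathcal L}_{t'}=1,$$

and Jensen's inequality gives $\mathbb E\log\bar{\mathcal L}_t\ge0$.

Now use $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$. The action $a_t$ is independent of the state in layer $t$, and $\mathbb E\langle a_t,\omega_t\rangle^2=m$. Therefore

$$\mathbb E\,\mathrm{KL}(\nu_t\|U)\le\mathbb E\log\mathcal L_t(\omega_t)\le\frac{2(k-1)\mu_tp_t\varepsilon^2}m.$$

Given $\mathcal H$, couple each $\omega_t$ to a uniform $\sigma_t$ by Lemma 5, independently across layers. Then $\sigma$ is uniform given $\mathcal H$. Since $\delta_t$ is $2/m$ times the Hamming distance, Jensen's inequality gives the bound. ∎

Both constructions below end in $n$ disjoint passive tracks, indexed by $z\in\{\pm1\}^L$, which cover the last $H'$ layers. Fix an episode $k$ and one of these layers, and identify $z$ with its state in that layer.

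Draw $z$ uniformly and independently of everything else. A *steering policy* plays $a_t'=\pm\sigma_t$, with signs determined by $z$. Let $q'(z)$ be its probability of reaching $z$ under $\omega$. We claim that under the random learner, for every $v$,

$$\Pr[u_k(z)\ge v]\ge\Pr[q'(z)\ge v]-\zeta. \tag{6}$$

For each fixed $\omega$, the following rule is a learner: play randomly for $k-1$ episodes, sample $\sigma$ from its conditional law given $(\omega,\mathcal H)$, sample $z$, and play $\mathbf a'$. By validity, the upper occupancy bound it receives is at least $q'(z)$ with probability at least $1-\zeta$.

After averaging over $\omega$, Lemma 3 shows that $(\mathcal H,\mathbf a',z)$ and $(\mathcal H,\mathbf a,z)$ have the same law. The value $u_k(z)$ depends only on this triple and on the procedure's own randomness. This proves (6).

### B.2 First Construction: The Term Linear in $S$

Take $\varepsilon=1$ and $c_0=320^{-2}$. Set

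$$K'=\min\Big\{K,\Big\lceil\frac{c_0m^2Tn}{16}\Big\rceil\Big\},\qquad\alpha=\min\Big\{\frac12,\frac{c_0m^2T}{K'-1}\Big\},$$

with $\alpha=1/2$ if $K'=1$. Since $n\ge32$, we have $\alpha\ge16/n$.

- **Start.** The initial state is passive. It enters a *gate* with probability $\alpha$ and a passive *bypass* otherwise.
- **Gate.** The gate is a chain of active states, numbered $i=T,\dots,1$ in order, with $p=3/(i+5)$. Failing leads to the bypass.
- **Tree.** Passing the whole gate leads to a binary tree of depth $L$. Its internal nodes are active with $p=1/2$. Passing records $+1$ and failing records $-1$. The leaves start the tracks.
- **Bypass.** The bypass ends in a uniformly random track.

The random learner reaches gate state $i$, or the tree when $i=0$, with probability

$$\alpha\prod_{j=i+1}^T\frac{j+2}{j+5}\le\alpha\Big(\frac{i+5}{T+5}\Big)^3.$$

The steering policy plays $\sigma_t$ in the gate and $z_j\sigma_t$ at level $j$ of the tree. At each active state on the route to $z$, it leaves the route with probability $p_t\delta_t$. Hence $q'(z)\ge\alpha(1-\sum_tp_t\delta_t)$. For $k\le K'$, Lemma 3 and $L\le T$ give

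$$\mathbb E\sum_tp_t\delta_t\le\frac{2\sqrt{\alpha(K'-1)}}m\cdot\frac{3^{3/2}T+(5/2)^{3/2}L}{(T+5)^{3/2}}\le20\sqrt{c_0}=\frac1{16}.$$

By Markov's inequality, $q'(z)\ge\alpha/2$ with probability at least $7/8$. By (6), $u_k(z)\ge\alpha/2$ with probability at least $3/4$.

Under the random learner, $\mathbb E q_k(z)=1/n$, so $q_k(z)\le4/n\le\alpha/4$ with probability at least $3/4$. The bypass ensures that $q_k(z)\ge1/(2n)$ always. Therefore, with probability at least $1/2$,

$$w_k(z)\ge\frac\alpha4\qquad\text{and}\qquad\min\{w_k(z),q_k(z)\}\ge\frac1{2n}. \tag{7}$$

### B.3 Second Construction: The Leading Term

Assume $K\ge d^2S$. Set

$$\tau=\lfloor T/L\rfloor,\qquad p=1-2^{-1/\tau}\le\frac1\tau,\qquad\varepsilon=\frac m{64}\sqrt{\frac\tau K}.$$

Since $\tau L^2\le S$, we have $\varepsilon\le1/(64L)$.

Divide the first $L\tau$ transitions into $L$ blocks of length $\tau$. A state stores one bit for each completed block and a flag, which starts each block at $+1$. States with flag $+1$ are active with parameter $p$. Failing sets the flag to $-1$ for the rest of the block. At the end of a block, the flag is stored as the next bit. The $L$ bits select the track.

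Let $\kappa=\varepsilon(2^{1/\tau}-1)$, so that $\varepsilon\log2\le\kappa\tau\le\varepsilon$. For a fixed action sequence, the bits are independent, and track $z$ has probability

$$\frac1n\prod_{j=1}^L(1+z_jv_j),\qquad v_j=\prod_{t\in\text{block }j}\Big(1+\kappa\frac{\langle a_t,\omega_t\rangle}m\Big)-1. \tag{8}$$

Expanding the product and using $e^\varepsilon-1-\varepsilon\le\varepsilon^2$ gives

$$\Big|v_j-\kappa\sum_{t\in\text{block }j}\frac{\langle a_t,\omega_t\rangle}m\Big|\le\varepsilon^2,\qquad|v_j|\le2\varepsilon.$$

The steering policy plays $z_j\sigma_t$ in block $j$. Lemma 3 gives $\mathbb E\delta_t\le1/32$. So with probability at least $7/8$, the average of $\delta_t$ over the $L\tau$ layers is at most $1/4$. In that case,

$$\log(nq'(z))\ge\sum_j(z_jv_j-v_j^2)\ge\tfrac34\kappa\tau L-5L\varepsilon^2\ge\frac{L\varepsilon}4.$$

By (6), $u_k(z)\ge(1+L\varepsilon/4)/n$ with probability at least $3/4$.

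Under the random learner, (8) gives $q_k(z)q_k(-z)\le n^{-2}$. So $q_k(z)\le1/n$ with probability at least $1/2$. Also, $q_k(z)\ge(1-2\varepsilon)^L/n\ge1/(2n)$ always. Therefore, for each $k\le K$, with probability at least $1/4$,

$$\min\{w_k(z),q_k(z)\}\ge\frac{L\varepsilon}{4n}. \tag{9}$$

### B.4 Main Proof

Consider triples consisting of an episode, one of the last $H'$ layers, and a track. Episodes range over $[K']$ in the first construction and over $[K]$ in the second. Call a triple *wide* if it satisfies (7) or (9), respectively.

In both constructions, the expected fraction of wide triples is at least $1/4$. Fix an $\omega$ for which this holds conditionally. Since the fraction is at most one, it is at least $1/8$ with probability at least $1/7$. We work on this event.

If $F\le2d^2HS$, use the first construction. Then

$$W_K\ge\frac{K'H'n\alpha}{32}=\Omega(S\min\{K,d^2H\}),\qquad\overline W_K\ge\frac{K'H'}{16}=\Omega(H\min\{K,d^2S\}).$$

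Otherwise $K>d^2S^2/(H\log(S/H))\ge d^2S$, so the second construction applies. Since $\tau\asymp H/L$ and $L\asymp\log(S/H)$,

$$W_K\ge\overline W_K\ge\frac{KH'L\varepsilon}{32}=\Omega\big(dH^{3/2}\sqrt{KL}\big)=\Omega(F).\qquad∎$$

## C Proof of Theorem 3

### C.1 Main Proof

Fix a layer. Let $\epsilon_k(y|x)=\min\{2b_k(y|x),\|\phi(y|x)\|_1\}$, and define $\chi_k$ from it as in Lemma 2. By (2), $\chi_k(x)\le d\le4\beta^2$ always.

On the event of Lemma 1, every $\hat P\in\mathcal P_k$ satisfies $|\hat P-P|\le\epsilon_k$. On the same event, $\bar P_k(y)\le P(y|x_k)+2b_k(y|x_k)$. Since $t\mapsto t^2/(p+t)$ is increasing,

$$\chi_k(x_k)\le\sum_y\frac{4b_k(y|x_k)^2}{\bar P_k(y)}=4\beta^2\operatorname{tr}(\Lambda_k^{-1}G_k).$$

We have $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$, and $1+\operatorname{tr}M\le\det(I+M)$ for $M\succeq0$. Hence

$$\sum_k\chi_k(x_k)\le8\beta^2\log\det\Lambda_{K+1}\le256\iota^2.$$

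Apply Lemma 6 in each layer with failure probability $\zeta/H$, conditioning on the past and on $\pi_k$. Let $X_k=\sum_xq_k(x)\chi_k(x)$, with the sum over all layers. With probability at least $1-2\zeta$, the event of Lemma 1 holds and $\sum_kX_k\le514H\iota^2$.

By concavity, $\sum_{h\le H}\sqrt{\log S_h}\le H\sqrt{\log(S/H)}$. Lemma 2 and the Cauchy–Schwarz inequality now give

$$W_K\le H\sqrt{3K\log(S/H)\sum_kX_k}+15S\sum_kX_k.$$

Substituting the bound on $\sum_kX_k$ finishes the proof. ∎

### C.2 Proof of Lemma 1

Write $\|\Lambda\|$ for the operator norm. Since $\bar P_k(y)\ge\beta\|\phi_k(y)\|_2/\sqrt{\|\Lambda_k\|}$, condition (2) gives $\operatorname{tr}G_k\le d\sqrt{\|\Lambda_k\|}$. Thus $\sqrt{\|\Lambda_{k+1}\|}\le\sqrt{\|\Lambda_k\|}+d$, which proves the determinant bound.

For the confidence bound, we use the method of mixtures (Abbasi-Yadkori et al., 2011) with a truncation as in Faury et al. (2020). Our truncation region shrinks over time. Define

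$$Z_k=\sum_{i<k}\Big(\frac{\phi_i(y_i)}{\bar P_i(y_i)}-\sum_yP(y|x_i)\frac{\phi_i(y)}{\bar P_i(y)}\Big).$$

Then $\theta_k-\theta^*=\Lambda_k^{-1}(Z_k-\theta^*)$.

Let $J_k$ indicate that $\|\theta_i-\theta^*\|_{\Lambda_i}\le\beta$ for all $i\le k$, with $J_0=1$. Normalize Lebesgue measure so that $\int e^{-\|v\|_2^2}dv=1$, and put

$$M_k=J_{k-1}\int_{\|v\|_{\Lambda_k}\le\beta}\exp\big(\langle v,Z_k\rangle-\|v\|_{\Lambda_k}^2\big)\,dv.$$

Condition on everything before $y_k$ is drawn, and suppose $J_k=1$. Then $P(y|x_k)\le\bar P_k(y)$. For $\|v\|_{\Lambda_k}\le\beta$, the variable $Y=\langle v,\phi_k(y_k)\rangle/\bar P_k(y_k)$ satisfies $|Y|\le1$ and $\mathbb EY^2\le v^\top G_kv$. Therefore

$$\mathbb Ee^{Y-\mathbb EY}\le e^{-\mathbb EY}(1+\mathbb EY+\mathbb EY^2)\le e^{v^\top G_kv}.$$

The integration regions decrease, so $(M_k)$ is a nonnegative supermartingale with $M_1\le1$. By Ville's inequality, with probability at least $1-\zeta/H$, we have $M_k\le H/\zeta$ for all $k$.

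On this event, we prove $J_k=1$ by induction. Suppose $J_{k-1}=1$. Choose $v_0$ with $\|v_0\|_{\Lambda_k}=\beta/4$ and $\langle v_0,Z_k\rangle=\frac\beta4\|Z_k\|_{\Lambda_k^{-1}}$. Restrict the integral to $v=v_0+w$ with $\|w\|_{\Lambda_k}\le\beta/2$.

Pairing $w$ with $-w$ shows that dropping the term linear in $w$ can only decrease the integral. By Markov's inequality, the remaining Gaussian integral is at least $(1-2d/\beta^2)(\det\Lambda_k)^{-1/2}$. Hence

$$\frac H\zeta\ge M_k\ge\frac12(1+dK)^{-d}\exp\Big(\frac\beta4\|Z_k\|_{\Lambda_k^{-1}}-\frac{\beta^2}{16}\Big).$$

Since $\iota=\beta^2/16$, this gives $\|Z_k\|_{\Lambda_k^{-1}}\le\beta/2$. Also $\|\theta^*\|_{\Lambda_k^{-1}}\le\sqrt d\le\beta/4$, so $J_k=1$. A union bound over layers finishes the proof. ∎

### C.3 Proof of Lemma 2

Call a transition $(x,y)$ *regular* if $P(y|x)>0$ and $\epsilon(y|x)\le P(y|x)/2$. For each $x$, the definition of $\chi$ gives

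$$\sum_{y\text{ regular}}\frac{\epsilon^2}P\le\frac32\chi(x),\qquad\sum_{y\text{ irregular}}\epsilon\le3\chi(x),\qquad\sum_{y\text{ irregular}}P\le6\chi(x). \tag{10}$$

**The remainder.** Fix a kernel $\hat P$ with $|\hat P-P|\le\epsilon$. Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of the trajectory up to $s_h$ under $(P,\pi)$ and $(\hat P,\pi)$. Expectations are under $\mathbb P$.

Set $r=\hat P/P-1$ on regular transitions and $r=0$ elsewhere. Let $\bar r(x)=\sum_yP(y|x)r(x,y)$. The rows of $\hat P-P$ sum to zero, so (10) gives $|\bar r(x)|\le3\chi(x)$. Write $r_t=r(x_t,s_{t+1})$ and

$$N=\sum_{t<h}\big(r_t-\bar r(x_t)\big).$$

This is a sum of martingale differences, so $\mathbb EN=0$ and $\mathbb EN^2\le\mathbb E\sum_tr_t^2\le\frac32X$.

Consider the signed measure $\nu=\hat{\mathbb P}-(1+N)\mathbb P$. On a trajectory whose transitions are all regular, the likelihood ratio satisfies

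$$\prod_t(1+r_t)\ge1+\sum_t\log(1+r_t)\ge1+\sum_tr_t-\sum_tr_t^2.$$

On such trajectories, therefore, $-\nu\le\sum_t(r_t^2+|\bar r(x_t)|)\,\mathbb P$.

The other trajectories have $\mathbb P$-probability at most $6X$ by (10). On them, $-\nu\le(1+N)\mathbb P\le\frac12(3+N^2)\mathbb P$. The negative part of $\nu$ thus has mass at most

$$\tfrac32X+3X+9X+\tfrac34X\le15X.$$

Since $\nu$ has total mass zero, the same bound holds for its positive part. Taking $\hat P=P^s$ and writing $N^s,r_t^s$ for the corresponding variables, we obtain

$$\big|q^{P^s,\pi}(s)-q^{P,\pi}(s)\big|\le\big|\mathbb E[N^s\mathbb I\{s_h=s\}]\big|+15X. \tag{11}$$

**The first-order term.** Let $V(\cdot|y)$ and $V(\cdot|x)$ be the laws of $s_h$ under $(P,\pi)$, started from a state $y$ or a pair $x$. The Markov property gives

$$\mathbb E[N^s\mathbb I\{s_h=s\}]=\sum_{t<h}\mathbb E\big[r_t^s\big(V(s|s_{t+1})-V(s|x_t)\big)\big].$$

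For every $s$, $|r_t^s|$ is at most $\epsilon/P$ on regular transitions and is zero elsewhere. Summing over $s$ and using Cauchy–Schwarz with (10),

$$\sum_s\big|\mathbb E[N^s\mathbb I\{s_h=s\}]\big|\le\Big(\frac32X\sum_{t<h}\mathbb E\|V(\cdot|s_{t+1})-V(\cdot|x_t)\|_1^2\Big)^{1/2}.$$

Write $\mathrm{Ent}$ for Shannon entropy. By Pinsker's inequality,

$$\begin{aligned}\tfrac12\mathbb E\|V(\cdot|s_{t+1})-V(\cdot|x_t)\|_1^2&\le\mathrm{Ent}(s_h|x_t)-\mathrm{Ent}(s_h|s_{t+1})\\&\le\mathrm{Ent}(s_h|s_t)-\mathrm{Ent}(s_h|s_{t+1}).\end{aligned}$$

The right side telescopes to at most $\log S_h$. So the first-order terms sum to at most $\sqrt{3X\log S_h}$. Summing (11) over $s$ completes the proof. ∎

## D Supporting Lemmas

**Lemma 4 (mirror descent).** *Let $q^\circ$ be an occupancy measure. Suppose that for each $k$, the segment from $\hat q_{k+1}$ to $q^\circ$ lies in $\Delta(\mathcal P_{k+1})$. Then*

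$$\sum_k\langle\hat q_k-q^\circ,\hat\ell_k\rangle\le\frac{H\log(SA)}\eta+\eta\sum_k\langle\hat q_k,\hat\ell_k^2\rangle.$$

*Proof.* Let $f(q)=\eta\langle q,\hat\ell_k\rangle+D(q\|\hat q_k)$. First-order optimality along the segment gives $f(q^\circ)\ge f(\hat q_{k+1})+D(q^\circ\|\hat q_{k+1})$. Moreover,

$$f(\hat q_{k+1})\ge\min_{q\ge0}f(q)=\langle\hat q_k,1-e^{-\eta\hat\ell_k}\rangle\ge\eta\langle\hat q_k,\hat\ell_k\rangle-\eta^2\langle\hat q_k,\hat\ell_k^2\rangle.$$

Sum over $k$ and use $D(q^\circ\|\hat q_1)\le H\log(SA)$. ∎

**Lemma 5 (Marton, 1986).** *Every distribution $\nu$ on $\{\pm1\}^m$ can be coupled with the uniform distribution $U$ so that the expected Hamming distance is at most $\sqrt{m\,\mathrm{KL}(\nu\|U)/2}$.*

**Lemma 6.** *Let $Y_1,\dots,Y_K\in[0,d]$ be adapted to a filtration $(\mathcal F_k)$. With probability at least $1-\zeta'$,*

$$\sum_k\mathbb E[Y_k|\mathcal F_{k-1}]\le2\sum_kY_k+2d\log(1/\zeta').$$

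*Proof.* Since $e^{-t}\le1-t/2$ on $[0,1]$, the variable $\exp\big(\sum_k(\mathbb E[Y_k|\mathcal F_{k-1}]-2Y_k)/(2d)\big)$ has expectation at most one. Apply Markov's inequality. ∎
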